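\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\TA}{\mathcal{A}}
\newcommand{\Vx}{\mathbf{x}}
\newcommand{\Vy}{\mathbf{y}}
\newcommand{\Vz}{\mathbf{z}}
\newcommand{\Vd}{\mathbf{d}}

\title{A Short Convergence Proof for the\\ Shifted Tensor Power Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The shifted symmetric higher-order power method (SS-HOPM) is a standard way to
compute real eigenpairs of a real symmetric tensor of order $m\ge3$. Kolda and
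Mayo proved that, when the shift exceeds an explicit threshold, the eigenvalue
estimates converge monotonically, every accumulation point of the iterates is an
eigenvector, and the iterates converge if the real unit eigenvectors are finite
in number. We give a short, self-contained proof of this theorem from a
one-variable Taylor formula and the compactness of the sphere. It needs no
auxiliary objective function and no theory of convex functions. The same argument
lowers the threshold to $m/(2m-2)$ times its original value. An example shows
that this factor cannot be reduced below $(m-2)/(2m-2)$.
\end{abstract}

\section{Introduction}

Eigenpairs of symmetric tensors arise in rank-1 approximation and in independent
component analysis (ICA) \cite{KoRe02,ReKo03}. We work with the notion introduced
by Lim \cite{Li05} and Qi \cite{Qi05}; the tensor notation is recalled in
\S\ref{sec:tensors}.

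\begin{definition}
Let $\TA$ be a real symmetric tensor of order $m$ and dimension $n$. We call
$(\lambda,\Vx)\in\Real\times\Real^n$ an \emph{eigenpair} of $\TA$, and $\Vx$ an
\emph{eigenvector}, if
\[
  \TA\Vx^{m-1}=\lambda\Vx \quad\text{and}\quad \|\Vx\|=1 .
\]
\end{definition}

The natural power iteration for this problem can fail. Kofidis and Regalia
\cite{KoRe02} showed that it is monotone when $m$ is even and
$f(\Vx)=\TA\Vx^m$ is convex or concave. Shifts that enforce convexity were
developed for ICA by Regalia and Kofidis \cite{ReKo03} and by Erdogan
\cite{Er09}. Kolda and Mayo \cite{KoMa11} then introduced SS-HOPM for tensors of
any order $m\ge3$. Their main theorem \cite[Theorem~4.4]{KoMa11} describes its
convergence for every shift $\alpha$ above a threshold $\beta(\TA)$, which makes
$f(\Vx)+\alpha\|\Vx\|^m$ convex.

That theorem can also be reached through general results in optimization. The
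shortest such routes known to us start from the generalized power method of
Journ\'ee, Nesterov, Richt\'arik, and Sepulchre \cite{JNRS10} or from the gradient
projection method as analyzed by Balashov, Polyak, and Tremba \cite{BPT20}. Both
treat each iterate as the solution of an auxiliary optimization problem and
deduce that the step lengths tend to zero. One then appeals to Ostrowski's
theorem \cite{Os66} on the connectedness of the set of accumulation points.

In this paper, we prove the whole theorem directly. We substitute the update
equation into Taylor's formula for the \emph{unshifted} function $f$ and find that
$f$ increases at every step that moves the iterate. The convergence statements
follow from this fact by continuity and compactness. The proof also covers a
range of smaller shifts, for which the shifted function need not be convex. Its
ingredients are classical: the ascent estimate is a relative of those in
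\cite{JNRS10,BPT20}, and the limiting arguments follow ideas of Zangwill
\cite{Za69}, Meyer \cite{Me76}, and Mor\'e and Sorensen \cite{MoSo83}. We say what
is borrowed and what is saved in \S\ref{sec:compare}.

The last part of the theorem assumes that there are finitely many eigenvectors.
Kolda and Mayo conjectured that this assumption is unnecessary. Their conjecture
was proved by Kileel and Pereira \cite{KiPe19} using the \L ojasiewicz inequality;
see also Luo and Yang \cite{LuYa21}. We keep the assumption and make no use of
that deeper result.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $\Gamma$ for the closed unit ball of
$\Real^n$, and $\Sigma$ for the unit sphere. The spectral radius of a matrix is
denoted by $\rho(\cdot)$; for a symmetric matrix it equals the operator norm.

\subsection{Tensors}\label{sec:tensors}

Let $\Real^{[m,n]}$ be the space of real arrays $\TA=(a_{i_1\cdots i_m})$ with
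indices in $\{1,\dots,n\}$. We always take $m\ge3$ and assume that $\TA$ is
\emph{symmetric}, meaning that reordering the indices does not change an entry.
The scalar $\TA\Vx^m$, the vector $\TA\Vx^{m-1}$, and the symmetric matrix
$\TA\Vx^{m-2}$ are the cases $j=0,1,2$ of
\[
  (\TA\Vx^{m-j})_{i_1\cdots i_j}
  \equiv\sum_{i_{j+1},\dots,i_m}a_{i_1\cdots i_m}\,x_{i_{j+1}}\cdots x_{i_m}.
\]
Set
\begin{equation}\label{eq:mu}
  \mu\equiv\max_{\Vx\in\Sigma}\rho(\TA\Vx^{m-2})
  =\max_{\Vz\in\Gamma}\rho(\TA\Vz^{m-2}),
\end{equation}
where the two maxima agree by homogeneity. The threshold of Kolda and Mayo is, by
definition, $\beta(\TA)=(m-1)\mu$.

\subsection{Taylor's formula}

Let $f(\Vx)=\TA\Vx^m$. For $\Vx,\Vy\in\Sigma$, put $\Vd=\Vy-\Vx$ and
$p(t)=f(\Vx+t\Vd)$. The product rule and the symmetry of $\TA$ give
\[
  p'(t)=m\,\Vd^T\TA\Vz^{m-1}
  \quad\text{and}\quad
  p''(t)=m(m-1)\,\Vd^T(\TA\Vz^{m-2})\Vd,
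  \quad\text{where } \Vz=\Vx+t\Vd .
\]
For $t\in[0,1]$ we have $\Vz\in\Gamma$, so $p''(t)\ge-m(m-1)\mu\|\Vd\|^2$ by
\eqref{eq:mu}. Since $p(1)-p(0)=p'(0)+\frac12p''(t)$ for some $t\in(0,1)$,
\begin{equation}\label{eq:taylor}
  f(\Vy)-f(\Vx)\ge m\,\Vd^T\TA\Vx^{m-1}-\frac{m(m-1)}{2}\,\mu\|\Vd\|^2 .
\end{equation}

\section{Shifted symmetric higher-order power method (SS-HOPM)}

The method is given in Algorithm~\ref{alg:sshopm}. For $\alpha\ge0$ it is the
iteration $\Vx_{k+1}=\phi(\Vx_k)$, $\lambda_k=f(\Vx_k)$, where
\begin{equation}\label{eq:phi}
  \phi(\Vx)\equiv\frac{\TA\Vx^{m-1}+\alpha\Vx}{\|\TA\Vx^{m-1}+\alpha\Vx\|}.
\end{equation}
Theorem~\ref{thm:main} treats $\alpha>m\mu/2$. Because
$\beta(\TA)=(m-1)\mu\ge m\mu/2$, it contains all four parts of
\cite[Theorem~4.4]{KoMa11}. Corollary~\ref{cor:main} treats negative shifts.

\begin{algorithm}[ht]
\caption{SS-HOPM \cite{KoMa11}}\label{alg:sshopm}
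\begin{algorithmic}[1]
\Require symmetric $\TA\in\Real^{[m,n]}$, shift $\alpha\in\Real$, starting point
  $\Vx_0\in\Sigma$
\State $s\gets1$ if $\alpha\ge0$, and $s\gets-1$ otherwise
\For{$k=0,1,\dots$}
  \State $\lambda_k\gets\TA\Vx_k^m$
  \State $\Vx_{k+1}\gets s\,(\TA\Vx_k^{m-1}+\alpha\Vx_k)\,/\,
    \|\TA\Vx_k^{m-1}+\alpha\Vx_k\|$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{SS-HOPM convergence analysis}

We begin with a single step.

\begin{lemma}\label{lem:ascent}
Let $\TA\in\Real^{[m,n]}$ be symmetric, and let $\alpha>m\mu/2$. Then $\phi$ is
defined and continuous on $\Sigma$, and $f(\phi(\Vx))>f(\Vx)$ for every
$\Vx\in\Sigma$ with $\phi(\Vx)\ne\Vx$.
\end{lemma}

\begin{proof}
For $\Vx\in\Sigma$, the denominator in \eqref{eq:phi} is
$r=\|(\TA\Vx^{m-2})\Vx+\alpha\Vx\|\ge\alpha-\mu>0$, which proves the first claim.
Let $\Vy=\phi(\Vx)$ and $\Vd=\Vy-\Vx$. The update equation and
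$\|\Vx\|=\|\Vy\|=1$ give
\[
  \TA\Vx^{m-1}=r\Vy-\alpha\Vx
  \quad\text{and}\quad
  \Vd^T\Vy=-\Vd^T\Vx=1-\Vx^T\Vy=\tfrac12\|\Vd\|^2 .
\]
Substituting these into \eqref{eq:taylor}, we obtain
\begin{equation}\label{eq:ascent}
  f(\Vy)-f(\Vx)\ge\frac m2\bigl(r+\alpha-(m-1)\mu\bigr)\|\Vd\|^2
  \ge\frac m2\,(2\alpha-m\mu)\|\Vd\|^2,
\end{equation}
which is positive unless $\Vy=\Vx$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\TA\in\Real^{[m,n]}$ be symmetric with $m\ge3$, and let $\mu$ be given by
\eqref{eq:mu}. Suppose that $\alpha>m\mu/2$, as is the case whenever
$\alpha>\beta(\TA)$. Then the following hold for Algorithm~\ref{alg:sshopm} from
any $\Vx_0\in\Sigma$.
\begin{enumerate}
\item[(a)] The values $\lambda_k$ are nondecreasing and have a finite limit
  $\lambda_*$.
\item[(b)] The iterates $\Vx_k$ have at least one accumulation point.
\item[(c)] Each accumulation point $\Vx_*$ gives an eigenpair
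  $(\lambda_*,\Vx_*)$ of $\TA$.
\item[(d)] If the set of real eigenvectors of $\TA$ is finite, then $\{\Vx_k\}$
  converges.
\end{enumerate}
\end{theorem}

\begin{proof}
(a), (b) Monotonicity is given by Lemma~\ref{lem:ascent}. Since $\Sigma$ is
compact, $\{\lambda_k\}$ is bounded and $\{\Vx_k\}$ has an accumulation point in
$\Sigma$.

(c) Passing to the limit in $f(\Vx_k)=\lambda_k$ and
$f(\phi(\Vx_k))=\lambda_{k+1}$ along a subsequence tending to $\Vx_*$, we get
$f(\Vx_*)=\lambda_*=f(\phi(\Vx_*))$. Hence $\phi(\Vx_*)=\Vx_*$ by
Lemma~\ref{lem:ascent}. By \eqref{eq:phi}, $\TA\Vx_*^{m-1}$ is then a multiple of
$\Vx_*$, and the multiplier is $\Vx_*^T\TA\Vx_*^{m-1}=f(\Vx_*)=\lambda_*$.

(d) Fix an accumulation point $\Vx_*$. Take any $\varepsilon>0$ other than the
finitely many distances from $\Vx_*$ to the eigenvectors, and let
\[
  K=\{\Vx\in\Sigma:\ \|\Vx-\Vx_*\|\le\varepsilon\le\|\phi(\Vx)-\Vx_*\|\}.
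\]
We have just seen that every accumulation point is an eigenvector fixed by
$\phi$. None lies in $K$, since its distance from $\Vx_*$ would be exactly
$\varepsilon$. As $K$ is compact, there is an $N$ with $\Vx_k\notin K$ for all
$k\ge N$. Choose $k\ge N$ with $\|\Vx_k-\Vx_*\|<\varepsilon$. Then
$\Vx_k\notin K$ gives $\|\Vx_{k+1}-\Vx_*\|<\varepsilon$, and by induction the same
bound holds for all later iterates. Since $\varepsilon$ can be arbitrarily small,
$\Vx_k\to\Vx_*$.
\end{proof}

\begin{corollary}\label{cor:main}
Let $\TA\in\Real^{[m,n]}$ be symmetric with $m\ge3$, and let $\alpha<-m\mu/2$.
Then (a)--(d) of Theorem~\ref{thm:main} hold with ``nonincreasing'' in place of
``nondecreasing.''
\end{corollary}

\begin{proof}
Replacing $(\TA,\alpha)$ by $(-\TA,-\alpha)$ preserves $\mu$, the iterates
$\Vx_k$, and the eigenvectors. It reverses the signs of the eigenvalues and of
the $\lambda_k$. Now apply Theorem~\ref{thm:main}.
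\end{proof}

\subsection{Size of the shift}

The two examples below are not needed for the proof. The first shows that
Theorem~\ref{thm:main} reaches shifts for which the shifted function is not
convex. The second shows that its threshold cannot be lowered by much.

\begin{example}\label{ex:nonconvex}
Identify $\Vx,\Vd\in\Real^2$ with complex numbers $z,w$, and let
$\TA\in\Real^{[m,2]}$ be the symmetric tensor with
$f(\Vx)=\operatorname{Re}z^m$. Differentiation gives
\[
  \TA\Vx^{m-1}=\bar z^{\,m-1}
  \quad\text{and}\quad
  \Vd^T(\TA\Vx^{m-2})\Vd=\operatorname{Re}(z^{m-2}w^2),
\]
so $\mu=1$ and $\beta(\TA)=m-1$. Along the line $z=1+it$, both of the usual
shifted functions, $f(\Vx)+\alpha\|\Vx\|^m$ and
$f(\Vx)+\frac m2\alpha\|\Vx\|^2$, have second derivative $m(\alpha-m+1)$ at
$t=0$. For $m/2<\alpha<m-1$, therefore, Theorem~\ref{thm:main} applies although
neither function is convex.
\end{example}

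\begin{example}\label{ex:cycle}
For the same tensor, take $0<\theta<\pi/m$ and
$\alpha=\sin((m-2)\theta)/\sin2\theta>0$. At $z=e^{i\theta}$,
\[
  \bar z^{\,m-1}+\alpha z
  =e^{-i\theta}\bigl(e^{-i(m-2)\theta}+\alpha e^{2i\theta}\bigr)
  =\frac{\sin m\theta}{\sin2\theta}\,e^{-i\theta}.
\]
The last fraction is positive, so $\phi(e^{i\theta})=e^{-i\theta}$, and
conjugation gives $\phi(e^{-i\theta})=e^{i\theta}$. Neither point of this cycle is
an eigenvector, because $\bar z^{\,m-1}/z=e^{\mp im\theta}$ is not real. Thus
conclusion (c) fails. Since $\alpha\to m/2-1$ as $\theta\to0$, the coefficient
$m/2$ in Theorem~\ref{thm:main} cannot be replaced by any number below $m/2-1$.
As multiples of $\beta(\TA)$, these two thresholds are $m/(2m-2)$ and
$(m-2)/(2m-2)$.
\end{example}

\subsection{Comparison to other proofs}\label{sec:compare}

The proof in \cite{KoMa11} computes the gradient and Hessian of
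$f(\Vx)+\alpha\|\Vx\|^m$, with a separate case at the origin, and shows that this
function is convex. It obtains monotonicity from a theorem of Kofidis and
Regalia. It then returns to the gradient inequality twice, once to identify the
accumulation points and once to show that $\|\Vx_{k+1}-\Vx_k\|\to0$, and it ends
by separating neighborhoods of all the eigenvectors. In our proof the only
estimate on the iteration is Lemma~\ref{lem:ascent}, and only the sign in
\eqref{eq:ascent} is used afterward.

The route through \cite[Theorem~4]{JNRS10} starts by showing that
$f(\Vx)+\frac m2\alpha\|\Vx\|^2$ is strongly convex on $\Gamma$ and that each step
maximizes its linearization. The route through \cite[Theorem~1]{BPT20} starts
from Lipschitz bounds and a quadratic model, identifies the step with a metric
projection, and passes to the limit in a normal cone inclusion. Each needs the
second-derivative bound behind \eqref{eq:taylor} just to check its hypotheses, and
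each needs a further topological argument for (d). Lemma~\ref{lem:ascent} goes
from \eqref{eq:taylor} to ascent by one substitution, with no auxiliary function
or subproblem. Moreover, for the shifts in Example~\ref{ex:nonconvex}, both the
convexity hypothesis of \cite{JNRS10} and the step-size hypothesis of
\cite{BPT20} fail.

The inequality \eqref{eq:ascent} does have the same form as the one in the proof
of \cite[Theorem~4]{JNRS10}, where the curvatures of the feasible set and of the
objective contribute additively. Here those contributions are $mr$ and
$m(\alpha-\beta(\TA))$, and the second is allowed to be negative. The identity
$1-\Vx^T\Vy=\frac12\|\Vy-\Vx\|^2$ is used for a similar purpose in the proof of
\cite[Theorem~2]{BPT20}. We have not found the resulting threshold $m\mu/2$ in the
literature.

Our proof of (c) is Zangwill's argument for continuous ascent maps \cite{Za69}.
The principle behind (d) is found in the work of Ostrowski \cite{Os66} and Meyer
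\cite{Me76}, and the idea of examining the exits from a single ball appears in
\cite[Lemma~4.10]{MoSo83}. Collecting the possible exit points in the compact set
$K$ lets us dispense with both the decay of the step lengths and the
connectedness theorem.

\section{Conclusions}

The convergence theorem of Kolda and Mayo follows from one application of
Taylor's formula and the compactness of the sphere. Convexity of a shifted
function is not needed, and leaving it out relaxes the condition on the shift
from $\alpha>(m-1)\mu$ to $\alpha>m\mu/2$. We have not revisited the separate
local result that classifies the attracting eigenpairs
\cite[Theorem~4.8]{KoMa11}.

We leave two questions open. What is the best coefficient of $\mu$ for each $m$?
By Theorem~\ref{thm:main} and Example~\ref{ex:cycle}, it lies between $m/2-1$ and
$m/2$. And can the finiteness assumption in (d) be removed by an argument as
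elementary as the one given here?

\begin{thebibliography}{99}

\bibitem{BPT20}
M.~V. Balashov, B.~T. Polyak, and A.~A. Tremba, \emph{Gradient projection and
conditional gradient methods for constrained nonconvex minimization}, Numer.
Funct. Anal. Optim., 41 (2020), pp.~822--849. Theorem numbers refer to
arXiv:1906.11580.

\bibitem{Er09}
A.~T. Erdogan, \emph{On the convergence of ICA algorithms with symmetric
orthogonalization}, IEEE Trans. Signal Process., 57 (2009), pp.~2209--2221.

\bibitem{JNRS10}
M.~Journ\'ee, Yu.~Nesterov, P.~Richt\'arik, and R.~Sepulchre, \emph{Generalized
power method for sparse principal component analysis}, J. Mach. Learn. Res., 11
(2010), pp.~517--553. Theorem numbers refer to arXiv:0811.4724.

\bibitem{KiPe19}
J.~Kileel and J.~M. Pereira, \emph{Subspace power method for symmetric tensor
decomposition}, arXiv:1912.04007, 2019.

\bibitem{KoRe02}
E.~Kofidis and P.~A. Regalia, \emph{On the best rank-1 approximation of
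higher-order supersymmetric tensors}, SIAM J. Matrix Anal. Appl., 23 (2002),
pp.~863--884.

\bibitem{KoMa11}
T.~G. Kolda and J.~R. Mayo, \emph{Shifted power method for computing tensor
eigenpairs}, SIAM J. Matrix Anal. Appl., 32 (2011), pp.~1095--1124;
arXiv:1007.1267.

\bibitem{Li05}
L.-H. Lim, \emph{Singular values and eigenvalues of tensors: A variational
approach}, in Proc. IEEE CAMSAP, 2005, pp.~129--132.

\bibitem{LuYa21}
G.~Luo and Q.~Yang, \emph{The point-wise convergence of shifted symmetric higher
order power method}, J. Ind. Manag. Optim., 17 (2021).

\bibitem{Me76}
R.~R. Meyer, \emph{Sufficient conditions for the convergence of monotonic
mathematical programming algorithms}, J. Comput. System Sci., 12 (1976),
pp.~108--121.

\bibitem{MoSo83}
J.~J. Mor\'e and D.~C. Sorensen, \emph{Computing a trust region step}, SIAM J.
Sci. Statist. Comput., 4 (1983), pp.~553--572.

\bibitem{Os66}
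A.~M. Ostrowski, \emph{Solution of Equations and Systems of Equations}, 2nd ed.,
Academic Press, New York, 1966.

\bibitem{Qi05}
L.~Qi, \emph{Eigenvalues of a real supersymmetric tensor}, J. Symbolic Comput.,
40 (2005), pp.~1302--1324.

\bibitem{ReKo03}
P.~A. Regalia and E.~Kofidis, \emph{Monotonic convergence of fixed-point
algorithms for ICA}, IEEE Trans. Neural Netw., 14 (2003), pp.~943--949.

\bibitem{Za69}
W.~I. Zangwill, \emph{Nonlinear Programming: A Unified Approach}, Prentice-Hall,
Englewood Cliffs, NJ, 1969.

\end{thebibliography}

\end{document}
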